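# OPTIMAL DEGREE RAISING, DIRICHLET EIGENVALUES AND SUMS OF POWERS FOR BOUNDING THE MAXIMUM OF A LIKELIHOOD POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Degree raising bounds the maximum of a polynomial on a product of simplices with error $O(1/r)$ after $r$ steps. We allow its multiplier to be any form of degree $r$ with positive coefficients. When the global maxima are finite in number and nondegenerate, we prove that $r^2$ times the resulting error converges. The limit is found by dividing each face into convex cells, one for each maximum in its interior, so that their first Dirichlet eigenvalues agree. On a single simplex we also obtain bounds of order $r^{-2}$ without nondegeneracy. These come from a representation by sums of powers of linear forms whose degree is linear in the number of variables, an order which is optimal for quartics.

## BACKGROUND

### 1. Field

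This work concerns certified upper bounds for polynomials, and in particular for the likelihoods of mixtures and of discrete hidden Markov models.

### 2. Background Description

The weights of a mixture are estimated by maximizing

$$M_A(x)=\prod_{i\in Z_n}(Ax)_i,\qquad Z_n=\{1,\dots,n\},$$

over the standard simplex $S^k\subset R^k$, where $A$ is a nonnegative $n\times k$ matrix. Two methods for this problem are compared in C. A. Micchelli and P. A. Olsen, U.S. Patent 6,374,216, 2002. The Baum Welch algorithm approaches the maximum from below. Degree raising approaches it from above with error $O(1/r)$, see C. A. Micchelli and A. Pinkus, "Some remarks on nonnegative polynomials on polyhedra," in *Probability, Statistics and Mathematics*, Academic Press, pp. 163–86, 1989.

Degree raising certifies that a form $p$ is nonnegative by inspecting the coefficients of $(x_1+\dots+x_k)^rp$. This is the device of G. Pólya, *Vierteljschr. Naturforsch. Ges. Zürich* 73, pp. 141–45, 1928. When $p$ has minimum $\varepsilon$ on the simplex, an exponent of order $1/\varepsilon$ suffices, see V. Powers and B. Reznick, *J. Pure Appl. Algebra* 164, pp. 221–29, 2001.

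Any multiplier with positive coefficients gives an equally valid certificate, and so one may ask how good the best one is. In one variable this question goes back to Poincaré. A quadratic with zeros of argument $\pm\theta$, $0<\theta<\pi$, needs a multiplier of degree exactly $\lceil\pi/\theta\rceil-2$, see E. Meissner, *Math. Ann.* 70, pp. 223–35, 1911; D. R. Curtiss, *Ann. of Math.* 19, pp. 251–78, 1918; H. Hong and B. Riggs, arXiv:2301.00331. For the existence of multipliers in several variables see also T. S. Motzkin and E. G. Straus, *Pacific J. Math.* 29, no. 3, 1969. We know of no multivariate counterpart of the formula $\pi/\theta$ in the literature.

There is a parallel theory on the sphere. Suppose that a form $P$ of degree $d$ in $k$ variables satisfies $\varepsilon\le P\le1$ there. Then $|u|^rP(u)$ is a sum of even powers of linear forms for all even $r\ge Ckd^2/\varepsilon$, with $C$ absolute, see B. Reznick, "Uniform denominators in Hilbert's seventeenth problem," *Math. Z.* 220, pp. 75–97, 1995. For the larger cone of sums of squares, degree $O(k/\sqrt\varepsilon)$ suffices when $d$ is fixed and $d\le 2k$, see K. Fang and H. Fawzi, arXiv:1908.05155. Whether their techniques yield anything for Reznick's form of representation is asked in A. Müller-Hermes, I. Nechita and D. Reeb, arXiv:1909.01705.

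## SUMMARY OF THE RESULTS

Divide $Z_k$ into $m$ blocks, and let $D$ consist of the nonnegative vectors whose coordinates sum to one in each block. A *form of degree $n$* on $D$ is a polynomial which is homogeneous of degree $n$ in each block. Every polynomial agrees on $D$ with such a form. Let $E$ be the product of the block sums. We write $q\succeq0$ if all coefficients of a form $q$ are nonnegative, and $q\succ0$ if all are positive.

For a form $M$ of degree $n$ with maximum $\mu$ on $D$ we define

$$\mu_r=\inf\{a:\ (aE^n-M)q\succeq0\text{ for some }q\succ0\text{ of degree }r\}.\tag{1}$$

Then $\mu\le\mu_{r+1}\le\mu_r$. For fixed $a$ the search for $q$ is a linear program, and degree raising is the choice $q=E^r$.

Our principal result, Theorem 1, is the asymptotic formula

$$\mu_r=\mu+\frac{\Lambda+o(1)}{r^2},$$

valid when $M$ has finitely many global maxima, all nondegenerate. The constant $\Lambda$ solves a partition problem for Dirichlet eigenvalues. In particular, the number $\pi$ in the univariate formula is the fundamental frequency of the unit interval. For a mixture likelihood with a nondegenerate maximum, $\Lambda$ is determined by the covariance of the posterior probabilities which the Baum Welch algorithm averages (Theorem 5).

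We then remove nondegeneracy and examine the size of the problem. With a free multiplier, Reznick's representation holds in degree $Ckd^2/\sqrt\varepsilon$ (Theorem 2), and for quartics the order $k/\sqrt\varepsilon$ is optimal (Theorem 3). For a form $M\succeq0$ on $S^k$ we have $\mu_r-\mu\le C(kn/r)^2\mu$ once $r\ge Ck^3n\log^2(2n)$ (Theorem 4). Thus the required degree grows only linearly with the number of observations at high accuracy.

## DETAILED DESCRIPTION

### Degree Raising with a Free Multiplier

Scalar functions, products and quotients act on vectors coordinatewise, $0^0=1$, and $p_\beta$ denotes the coefficient of $x^\beta$ in $p$. We set $p=\mu E^n-M$, so that $p\ge0$ on the nonnegative orthant.

Let $c$ be a global maximum of $M$ on $D$, let $J$ be its support, and let $D_J$ be the face of vectors supported in $J$. We call $c$ *nondegenerate* if $\partial_ip(c)>0$ for $i\notin J$ and $\nabla^2p(c)$ is positive definite on the tangent space of $D_J$. These are the usual second order sufficient conditions with strict complementarity.

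Since $p(c)=0$ and $\partial_ip(c)=0$ for $i\in J$, we have

$$\sum_\beta p_\beta c^\beta=0,\qquad \sum_\beta p_\beta c^\beta\beta=0,\qquad \sum_\beta p_\beta c^\beta\beta\beta^T=H_c,\tag{2}$$

where $H_c=\operatorname{diag}(c)\nabla^2p(c)\operatorname{diag}(c)$. This matrix is positive semidefinite, vanishes outside $J\times J$, and annihilates the indicator vector of each block. At a nondegenerate maximum its range is therefore exactly the tangent space of $D_J$. Hence

$$L_c=\tfrac12\sum_{i,j}(H_c)_{ij}\partial_i\partial_j$$

is elliptic on that face. For $K\subseteq D_J$, let $\lambda_c(K)$ be the first Dirichlet eigenvalue of $-L_c$ on the interior of $K$, taken in the affine hull of the face. We put $\lambda_c(K)=\infty$ if this interior is empty. Functions on the affine hull are extended to $R^k$ through the orthogonal projection $t\mapsto\bar t$ onto it.

Assume that the maxima are finite in number and nondegenerate, and let $\mathcal C_J$ be the set of those with support $J$. Given real weights $w_c$, $c\in\mathcal C_J$, we define

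$$\ell_c(t)=w_c+\sum_{i\in J}t_i\log c_i,\qquad K_c=\{t\in D_J:\ell_c(t)\ge\ell_{c'}(t)\text{ for all }c'\in\mathcal C_J\}.$$

No two of these affine functions differ by a constant on $D_J$. The cells $K_c$ form a power diagram. The next lemma is an analogue, for eigenvalues, of the theorem on prescribed volumes in F. Aurenhammer, F. Hoffmann and B. Aronov, *Algorithmica* 20, pp. 61–76, 1998.

**Lemma 1:** If $\dim D_J>0$ and $\mathcal C_J\ne\emptyset$, there are weights for which all $\lambda_c(K_c)$ have the same finite value. This value, denoted by $\Lambda_J$, is unique.

**Proof:** Write $w_c=\log z_c$, with $z$ in the simplex indexed by $\mathcal C_J$, and let $K_c$ be empty when $z_c=0$. We claim that $\nu_c(z)=1/\lambda_c(K_c)$ is continuous. If the cell has interior, nearby cells lie between two of its dilates with ratios close to one. If it has none, nearby cells have small volume, and the Faber–Krahn inequality applies.

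The cells cover the face, so $\sum_c\nu_c>0$. The map $z\mapsto\nu/\sum_c\nu_c$ sends each face of the simplex into itself and is therefore onto. A preimage of the barycenter gives the weights.

If $w$ and $w'$ both equalize the eigenvalues, choose $c$ maximizing $w_c-w'_c$. Its cell for $w$ contains its cell for $w'$, so the first common value is at most the second. Symmetry gives equality. ∎

We set $\Lambda_J=0$ if $D_J$ is a vertex or $\mathcal C_J$ is empty.

**Theorem 1:** Suppose that $M$ has finitely many global maxima on $D$, all nondegenerate. Then

$$\lim_{r\to\infty}r^2(\mu_r-\mu)=\Lambda:=\max_J\Lambda_J.$$

Throughout the proof we write $p^{(r)}=p+\lambda r^{-2}E^n$.

**Proof of the lower bound:** Let $0<\lambda<\Lambda_J$, and use the weights of Lemma 1. The first eigenfunction of a slight enlargement of $K_c$ is smooth and positive near $K_c$, and its eigenvalue exceeds $\lambda$. By rescaling it and modifying it away from $K_c$, we obtain an everywhere positive smooth function $\phi_c$ with $(L_c+\lambda)\phi_c\le-1$ on a neighborhood of $K_c$. Put

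$$y_\gamma=\sum_{c\in\mathcal C_J}e^{rw_c}c^\gamma\phi_c(\gamma/r)\ge0.$$

Let $\alpha$ be an exponent of degree $r$ supported in $J$, and let $t=\alpha/r$. Taylor's formula and (2) give, uniformly in $\alpha$,

$$\sum_\beta p^{(r)}_\beta y_{\alpha+\beta}=r^{-2}\sum_{c\in\mathcal C_J}e^{r\ell_c(t)}\big[(L_c+\lambda)\phi_c(t)+O(1/r)\big].\tag{3}$$

When $t$ lies in the neighborhood of $K_c$, the bracket is at most $-1/2$ for large $r$. Otherwise the bracket is bounded and $\ell_c(t)$ falls short of $\max_{c'}\ell_{c'}(t)$ by a fixed amount. Hence (3) is negative for large $r$. Its left side vanishes when $\alpha$ is not supported in $J$.

It follows that $\sum_\gamma(p^{(r)}q)_\gamma y_\gamma<0$ for every $q\succ0$ of degree $r$. Thus $p^{(r)}q$ has a negative coefficient, and $\mu_r\ge\mu+\lambda r^{-2}$. ∎

### Construction of Asymptotically Optimal Multipliers

We now fix $\lambda>\lambda'>\Lambda$. The multiplier will be a sum of one local piece for each maximum and one global piece. On the coefficients where a piece fails, another piece will be exponentially larger.

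Fix a maximum $c$ with support $J$. Choose a smooth convex domain $U_c$, with closure in the interior of $K_c$, whose first eigenvalue $\lambda_1$ is less than $\lambda'$. Let $\psi>0$ be its first eigenfunction. By Hopf's lemma $\nabla\psi\ne0$ on $\partial U_c$. Therefore, for small $\eta>0$,

$$(L_c+\lambda')(\psi+\eta\psi^2)=\psi\,[\lambda'-\lambda_1+\eta(\lambda'-2\lambda_1)\psi]+\eta\nabla\psi^TH_c\nabla\psi>0$$

on $\overline U_c$. Subtracting a small constant and extending smoothly, we obtain a function $\phi_c$ and a point $t^c\in U_c$ such that

$$(L_c+\lambda')\phi_c\ge0\text{ on }\overline U_c,\qquad\phi_c<0\text{ on }\partial U_c,\qquad\phi_c(t^c)>0.\tag{4}$$

If $c$ is a vertex we take $U_c=\{c\}$, $\partial U_c=\emptyset$, $t^c=c$ and $\phi_c=1$.

Let $c[\delta]$ be obtained from $c$ by replacing its zero coordinates with $\delta$. For positive $\kappa$ and $\sigma$ we set

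$$f(s)=\log(1+e^s),\qquad g_c(t)=f(\kappa r\phi_c(t)),$$

$$\zeta_c(t)=\sum_{i\notin J}t_i,\qquad V_c=\{t\in D:\bar t\in\overline U_c,\ \zeta_c(t)\le\sigma\}.$$

**Lemma 2:** Let $\kappa,\delta,\sigma$ be sufficiently small. There is $a>0$ such that, for large $r$ and every exponent $\gamma$ of degree $n+r$ with $t=\gamma/(n+r)\in V_c$,

$$\sum_{\beta\le\gamma}p^{(r)}_\beta\,c[\delta]^\beta\,g_c\Big(\frac{\gamma-\beta}r\Big)\ge a\,r^{-2}g_c(t).\tag{5}$$

**Proof:** We omit the subscript $c$. The implied constants below are independent of $\kappa,\delta\in(0,1]$ and $r$. The function $f$ satisfies

$$|f'''|\le f''\le f'\le f,\qquad sf'(s)\le f(s),$$

so $\log f$, $\log f'$ and $\log f''$ are 1-Lipschitz. Since $(\gamma-\beta)/r=t+(nt-\beta)/r$, each value of $g$ on the left of (5) is $(1+O(\kappa))g(t)$. For small $\sigma$ the coordinates $t_i$, $i\in J$, are bounded below, so for large $r$ the restriction $\beta\le\gamma$ concerns only indices outside $J$.

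First consider the terms of $p$ with $\beta$ supported in $J$. The identities (2) remain true with the vector $nt-\beta$ in place of the factors $\beta$. These terms therefore sum to

$$r^{-2}\big[Lg(t)+O(r^{-1}\sup|\nabla^3g|)\big],$$

where the supremum is over points within $O(1/r)$ of $t$. Put $Q=\kappa^2r^2f''|\nabla\phi(t)|^2$, with $f$ and its derivatives evaluated at $\kappa r\phi(t)$. Ellipticity and (4) give, for a fixed $b>0$,

$$Lg(t)=\tfrac12\kappa^2r^2f''\,\nabla\phi^TH\nabla\phi+\kappa rf'L\phi\ge bQ-\lambda'f.$$

The remainder in the bracket is at most a constant times

$$\kappa^3r^2f''(|\nabla\phi|+r^{-1})^3+\kappa^2rf''(|\nabla\phi|+r^{-1})+\kappa f'=O(\kappa(Q+f)).$$

For small $\kappa$ these terms thus contribute at least $-(\lambda'+O(\kappa))r^{-2}g(t)$.

The terms of $\lambda r^{-2}E^n$ contribute at least $(\lambda-O(\kappa))r^{-2}g(t)$, because $E(c)=1$.

The remaining terms of $p$ are absent if $\gamma$ is supported in $J$. Otherwise their sum is

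$$\delta g(t)\Big[\sum_{i\notin J,\ \gamma_i>0}\partial_ip(c)+O(\kappa+\delta)\Big],$$

which is positive for small $\kappa$ and $\delta$. Since $\lambda>\lambda'$, the lemma follows. ∎

**Proof of the upper bound in Theorem 1:** Fix $\kappa$ and $\delta$ suitable for all the maxima. To compare maxima on different faces we introduce

$$\tilde\ell_c(t)=w_c-B|J|+t^T\log c[\delta'],$$

with $w_c=0$ at a vertex. We choose $B$ large and then $\delta'<\delta$ small, so that $\tilde\ell_c>\tilde\ell_{c'}$ on $\overline U_c$ for every $c'\ne c$. To see that this is possible, let $J'$ be the support of $c'$. If $J'=J$, the inequality holds because $\overline U_c$ is interior to $K_c$. If $J'\supsetneq J$, it holds for large $B$, independently of $\delta'$. If $J\not\subseteq J'$, then $\tilde\ell_{c'}\to-\infty$ uniformly on $\overline U_c$ as $\delta'\to0$. We take $\sigma$ so small that these strict inequalities hold on $V_c$. The sets $V_c$ are then disjoint.

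The local piece $q^c$ has coefficients

$$q^c_\alpha=e^{-r(w_c-B|J|)}c[\delta]^{-\alpha}g_c(t)=e^{-r[\tilde\ell_c(t)+\zeta_c(t)\log(\delta/\delta')]}g_c(t),\qquad t=\alpha/r\in V_c,$$

and its other coefficients are zero. The boundary of $V_c$ relative to $D$ is contained in

$$\Gamma_c=\{t\in V_c:\bar t\in\partial U_c\text{ or }\zeta_c(t)=\sigma\}.$$

From now on $t=\gamma/(n+r)$. By Lemma 2, $(p^{(r)}q^c)_\gamma\ge0$ unless $t$ is within $O(1/r)$ of $\Gamma_c$. We have $g_c\le e^{\kappa r\phi_c}$ and $g_c=O(r)$. So there is $\theta>0$ such that, at these exceptional points and for large $r$,

$$|(p^{(r)}q^c)_\gamma|\le e^{-r(\tilde\ell_c(t)+4\theta)}.\tag{6}$$

Choose a neighborhood $O_c\subset V_c$ of $t^c$ in $D$, at positive distance from $\Gamma_c$, on which $\phi_c>0$ and $\zeta_c\log(\delta/\delta')\le\theta/2$. Lemma 2 gives

$$(p^{(r)}q^c)_\gamma\ge e^{-r(\tilde\ell_c(t)+\theta/2)-O(\log r)},\qquad t\in O_c.\tag{7}$$

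For the global piece, take a small $\tau>0$ and consider the affine functions

$$\tilde\ell_c(t)-\tau\sum_{i\in J}t_i\log t^c_i.$$

Convolving their maximum with an even mollifier of small support gives a smooth convex function $\Phi$ which agrees, near each $V_c$, with the function indexed by $c$. Put

$$W(t)=2\theta+\Phi(t)+\tau\sum_it_i\log t_i.$$

If $\tau$ is small enough, then

$$\tilde\ell_c+\theta\le W\le\tilde\ell_c+3\theta\quad\text{on }V_c.\tag{8}$$

We define $q^0\succ0$ by

$$q^0_\alpha=e^{-2\theta r-r\Phi(\alpha/r)}\big((r!)^m/\alpha!\big)^\tau.$$

As in Pólya's argument, $\gamma!/\big((\gamma-\beta)!\,(n+r)^{mn}\big)$, read as zero unless $\beta\le\gamma$, differs from $t^\beta$ by $O(1/r)$ uniformly on $D$. Also,

$$r\Phi\big((\gamma-\beta)/r\big)=r\Phi(t)+(nt-\beta)^T\nabla\Phi(t)+O(1/r).$$

Together with Stirling's formula these facts give, uniformly in $\gamma$,

$$(p^{(r)}q^0)_\gamma=e^{-rW(t)+O(\log r)}\big[p(t^\tau e^{\nabla\Phi(t)})+o(1)\big].\tag{9}$$

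The nonnegative function $p(t^\tau e^{\nabla\Phi(t)})$ vanishes only if its argument is blockwise proportional to a maximum $c$. In that case $t$ has the support $J$ of $c$ and is a critical point of $W-\ell_c$ on $D_J$. This function is strictly convex, and near $t^c$ it equals a constant plus $\tau\sum_{i\in J}t_i\log(t_i/t^c_i)$. Hence $t=t^c$. For large $r$ the bracket in (9) therefore has a positive lower bound outside the sets $O_c$.

Let $q=q^0+\sum_cq^c$. On $O_c$ the term (7) dominates (9), by (8). Elsewhere (9) is positive, and by (8) it dominates the only possible negative terms, which obey (6). Thus $p^{(r)}q\succ0$ for large $r$, and $\mu_r\le\mu+\lambda r^{-2}$. ∎

### Sums of Powers Instead of Monomials

Theorem 1 does not say how large $r$ must be. To obtain uniform bounds we pass to the unit sphere of $R^k$, $k\ge2$, with normalized measure $d\sigma$. From here on $C$, $C_i$ and $c_i$ denote positive absolute constants.

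For a form $F$ let $\|F\|$ be its maximum modulus on the sphere. We use the theorem of S. Banach, *Studia Math.* 7, pp. 36–44, 1938, that the associated symmetric multilinear form has the same norm. Thus, for real unit vectors $u,z$ and complex $t$ with $|t|<1$,

$$|F(u+tz)|\le(1+|t|)^{\deg F}\|F\|,\qquad|(u+tz)^T(u+tz)|\ge(1-|t|)^2.\tag{10}$$

The second inequality comes from factoring the quadratic as $(1+te^{i\vartheta})(1+te^{-i\vartheta})$.

**Theorem 2:** Let $P$ be a form of even degree $d\ge2$ with $0<\varepsilon\le P\le1$ on the sphere. For every even $r\ge Ckd^2/\sqrt\varepsilon$ there are positive continuous functions $\rho,\tilde\rho$ such that

$$P(u)\int(v^Tu)^r\rho(v)\,d\sigma(v)=\int(v^Tu)^{r+d}\tilde\rho(v)\,d\sigma(v).\tag{11}$$

More generally, put $f(u)=P(u)/(u^Tu)^{d/2}$, and suppose that $\nu\ge2$ satisfies

$$|f(u+tz)|\le9\quad\text{for all real unit }u,z\text{ and complex }|t|\le1/\nu.\tag{12}$$

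Then (11) holds for every even $r\ge Ck(\nu^2\varepsilon^{-1/2}+d^2\varepsilon^{-1/4})$.

By (10), condition (12) always holds with $\nu=d$, so only the last assertion needs proof. Carathéodory's theorem turns both integrals into finite sums of powers.

We begin with an estimate on a line. Its first step, a lower bound for $(\sqrt f)''$, is an elementary fact of the kind used in C. Fefferman and D. H. Phong, *Proc. Nat. Acad. Sci.* 75, pp. 4673–74, 1978.

**Lemma 3:** Let $f$ be holomorphic with $|f|\le9$ in the unit disc, and let $\varepsilon\le f\le1$ on $(-1,1)$. Put $h=2\sqrt{f/\varepsilon}-\frac12\log f$. For suitable absolute constants, $\omega^2:=h''(0)+C_0/\sqrt\varepsilon\ge1$, and for $|t|\le c_0/\omega$,

$$|f(t)-f(0)|\le f(0)/2,\qquad|h''(t)|\le C\omega^2.$$

**Proof:** Let $s=\sqrt f$, and let $s_0,s_1,s_2$ be the values of $s,s',s''$ at zero. For $|t|\le1/2$,

$$f(t)=(s_0+s_1t)^2+s_0s_2t^2+f_3t^3+O(|t|^4).\tag{13}$$

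Put $b^2=s_0+s_1^2+s_0\max(s_2,0)$. Then $|f_3|\le Cb$. This is clear if $b>1/2$, and otherwise follows from $f(\pm b)\ge0$.

We claim that $s_2\ge-C_1$, where $C_1\ge1$. Assume $s_2<0$. If $s_1^2\le4s_0$, add the inequalities $f(\pm\sqrt{s_0}/2)\ge0$. If $s_1^2>4s_0$, then $b\le2|s_1|$, and the choice $t=-s_0/s_1$ in (13) gives $0\le t^2s_0(s_2+C)$.

Let $a=s_2+2C_1$ and $C_0=4C_1$. From

$$h''=(2/\sqrt\varepsilon-1/s)s''+(s'/s)^2\tag{14}$$

and $s_0\ge\sqrt\varepsilon$ we get $\omega^2\ge a/\sqrt\varepsilon+(s_1/s_0)^2$. Consequently

$$b\le s_0\omega,\qquad\max(1,|s_2|)\le a\le s_0\omega^2.$$

On the disc $|t|\le c_0/\omega$, equation (13) now gives $|f(t)-f(0)|\le Cc_0s_0^2$, and we also have $|f'''(t)|\le C(b+|t|)\le Cs_0\omega$. We fix a small $c_0\le1/2$, so that $|s|$ is comparable to $s_0$ on the disc. Integrating the identity

$$(s^3s'')'=\tfrac12ff'''$$

yields $|s''|\le Ca$, and then $|s'|\le Cs_0\omega$. Substitution in (14) completes the proof. ∎

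**Proof of Theorem 2:** Let $K$ be a large absolute multiple of $k$, to be fixed below, and let $R=r+k$. By the hypothesis on $r$ we may assume

$$R\ge2K\max(C_0\nu^2\varepsilon^{-1/2},\ d^2\varepsilon^{-1/4}).\tag{15}$$

Define $h$ from $f$ as in Lemma 3, and put

$$\psi(u)=R\log|u|+Kh(u).$$

We shall obtain $\rho$ from the Legendre transform of $\psi$.

Fix a unit vector $u$, and let $H=RI+K\nabla^2h(u)$. Lemma 3, rescaled, applies on the line $u+tz$ with $\omega(z)^2=z^T\nabla^2h(u)z+C_0\nu^2|z|^2/\sqrt\varepsilon$. By (15),

$$|z|_H^2:=z^THz\ge K\omega(z)^2+\tfrac12R|z|^2.\tag{16}$$

Moreover $\nabla^2\psi(u)=H-2Ruu^T$. Since $h$ is homogeneous of degree zero, $u^THu=R$, and so $u^TH^{-1}u\ge1/R$. The eigenvalues of $H^{-1/2}\nabla^2\psi(u)H^{-1/2}$ are therefore $1$ and $1-2Ru^TH^{-1}u\le-1$. Its inverse has norm at most one.

Let $|z|_H=1$ and $|t|\le c_0\sqrt K$. Then $|t|\le c_0/\omega(z)$ and $|t||z|\le1/d$. Lemma 3 and the factorization used in (10) give

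$$\Big|\frac{d^2}{dt^2}\psi(u+tz)\Big|\le C,\qquad|P(u+tz)|\le CP(u).$$

Let $\psi_j$ be the term of degree $j$ in the Taylor series of $\psi$ at $u$. We claim that, in the norm $|\cdot|_H$,

$$\|\psi_j\|\le(C_2/\sqrt K)^{j-2}\quad(j\ge3),\qquad\|\nabla^jP(u)\|\le(C_2/\sqrt K)^jP(u)\quad(j\ge1).\tag{17}$$

Cauchy's inequalities give the first bound, and the second for $j<8$. For $j\ge8$, Banach's theorem, (15) and (16) bound the $j$-th derivative of $P$ in the direction $z$ by $(d|z|)^j\le\varepsilon^{j/8}K^{-j/2}\le P(u)K^{-j/2}$.

Next, $G=e^{\psi/R}$ is homogeneous of degree one. Its Hessian annihilates $u$ and is positive definite on $u^\perp$, by (16). Hence $G^2/2$ has a positive definite Hessian, and its gradient is a diffeomorphism of $R^k\setminus\{0\}$. The same is true of

$$\nabla\psi(u)=R\,\nabla(G^2/2)\big(u/G(u)^2\big),$$

because $u\mapsto u/G(u)^2$ is an involution. For $v=\nabla\psi(u)$ we define

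$$\chi(v)=u^Tv-\psi(u)=R-\psi(u),\qquad\rho=e^{-\chi}.$$

Then $\nabla\chi(v)=u$, and $\rho$ is positive, smooth and homogeneous of degree $-R$.

We prove that $P(-\partial)\rho>0$. By homogeneity it suffices to consider $v=\nabla\psi(u)$ with $|u|=1$. Choose coordinates in which $|\cdot|_H$ is Euclidean, and the dual coordinates for $v$. We claim that the Taylor terms of $\chi$ at $v$ satisfy

$$\|\chi_j\|\le(C_3/\sqrt K)^{j-2},\qquad j\ge2,\tag{18}$$

where $C_3\ge C_2$. By scaling we may suppose that $\|\psi_j\|\le1$ for $j\ge3$. Complexification increases the norm of a $j$-linear form by at most $2^{j/2}$. So $T=\sum_{j\ge3}\nabla\psi_j$ has Lipschitz constant at most $1/2$ on a complex ball $|z|\le c_1$. For $|w|\le c_1/2$, the map

$$z\mapsto\nabla^2\psi(u)^{-1}(w-T(z))$$

is a contraction of this ball. Its fixed point is holomorphic in $w$ and continues $\nabla\chi(v+w)-u$. Cauchy's inequality gives $j\|\chi_j\|\le2(2/c_1)^{j-2}$, which proves (18).

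Write $\rho(v+w)=\rho(v)e^{-u^Tw}\exp(-\sum_{j\ge2}\chi_j(w))$. Checking on monomials in $w$, we find

$$\frac{P(-\partial)\rho(v)}{\rho(v)}=\Big[\exp\Big(-\sum_{j\ge2}\chi_j(-\partial)\Big)P\Big](u).$$

Expand $\chi_j$ in all but one of its tensor indices. By Banach's theorem, $\chi_j(\partial)$ is then a sum of $k^{j-1}$ products of $j$ directional derivatives, and in each product the lengths of the directions multiply to at most $\|\chi_j\|$. Thus (17) and (18) give

$$\Big|\frac{P(-\partial)\rho(v)}{\rho(v)}-P(u)\Big|\le P(u)\Big[\exp\Big(\sum_{j\ge2}(C_3^2k/K)^{j-1}\Big)-1\Big].$$

With $K=4C_3^2k$ the bracket is $e^{1/3}-1<1/2$, and positivity follows.

Finally, if $F$ is homogeneous of degree $1-k$, the divergence theorem on a spherical shell gives $\int\partial_iF\,d\sigma=0$. Since $R=r+k$, we may integrate by parts $d$ times to obtain

$$\frac{(r+d)!}{r!}P(u)\int(v^Tu)^r\rho\,d\sigma=\int\big[P(\partial_v)(v^Tu)^{r+d}\big]\rho\,d\sigma=\int(v^Tu)^{r+d}P(-\partial)\rho\,d\sigma.$$

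This is (11). ∎

**Remark:** Suppose that $P(u)=p(u^2)$. Averaging (11) over sign changes of $u$ gives a form $q\succ0$ of degree $r/2$ with $pq\succ0$. It follows that every form $M$ of degree $n$ on $S^k$ satisfies $\mu_r-\mu=O(r^{-2})$, whatever the nature of its maxima.

The dependence on the dimension in Theorem 2 cannot be improved, even if nothing is required of the multiplier.

**Theorem 3:** Let $k\ge8$ be even and $0<\varepsilon\le1/24$. There is a quartic form $P$, with $\varepsilon\le P\le1$ on the sphere, such that every nonzero sum of $2m$-th powers of real linear forms which is divisible by $P$ has $2m\ge k/(20\sqrt\varepsilon)$.

**Proof:** Let $X$ and $Y$ be the squared norms of the two halves of $u$, and take $P=(X+\varepsilon Y)(\varepsilon X+Y)$. Average the given sum of powers over the orthogonal groups of the two halves. The result is a polynomial $F(X,Y)$, still divisible by $P$. By the formula for the moments of a sphere, it is a positive combination of terms $\mathcal J(\alpha X,\beta Y)$ with $\alpha,\beta\ge0$ not both zero, where

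$$\mathcal J(X,Y)=\sum_{j=0}^m\binom{m+a}{m-j}\binom{m+a}{j}X^jY^{m-j},\qquad a=\frac k4-1\ge1.$$

Now $\mathcal J(t-1,t+1)$ is a multiple of the Jacobi polynomial $P_m^{(a,a)}(t)$. If $t_i$ are its zeros, then $\mathcal J$ is a positive multiple of $\prod_i(X+\xi_iY)$, where $\xi_i=(1-t_i)/(1+t_i)$. The $t_i$ are the eigenvalues of the tridiagonal matrix of the three term recurrence, and so

$$t_i^2\le\max_{j<m}\frac{j(j+2a)}{(j+a)^2-1/4}\le1-\frac{3a^2}{4(m+a)^2}.$$

Hence $\xi_i\le4/(1-t_i^2)<6(m+a)^2/a^2$.

Suppose that $6\varepsilon(m+a)^2\le a^2$, so that $\varepsilon\xi_i<1$ for all $i$. By the symmetry of $\mathcal J$, the number $\mathcal J(\alpha,-\varepsilon\beta)+\mathcal J(-\varepsilon\alpha,\beta)$ is a positive multiple of

$$\prod_i(\alpha-\varepsilon\xi_i\beta)+\prod_i(\beta-\varepsilon\xi_i\alpha).$$

This is positive if $\alpha=\beta$. If $\alpha>\beta$ it is positive because $\alpha-\varepsilon\xi_i\beta>|\beta-\varepsilon\xi_i\alpha|$, and the remaining case is symmetric. Thus $F(1,-\varepsilon)+F(-\varepsilon,1)>0$, although $P$ vanishes at both points. We conclude that

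$$2m>2a\big((6\varepsilon)^{-1/2}-1\big)\ge a(6\varepsilon)^{-1/2}\ge k/(20\sqrt\varepsilon).\qquad∎$$

### Likelihoods of Large Samples

The degree of a mixture likelihood is the number of observations, so the factor $d^2$ in Theorem 2 is costly. Nonnegativity of the coefficients allows us to reduce it.

**Theorem 4:** Let $M\succeq0$ be a nonzero form of degree $n\ge1$ on $S^k$, and let $0<\delta\le1$. Then $\mu_r\le(1+\delta)\mu$ whenever

$$r\ge Ckn\big(\delta^{-1/2}+k\delta^{-1/4}\log2n\big).\tag{19}$$

Consequently $\mu_r-\mu\le C(kn/r)^2\mu$ for $r\ge Ck^3n\log^2(2n)$.

**Proof:** Let $\mu=1$ and $F(u)=M(u^2)$. Since $M\succeq0$, we have $|F(w)|\le|w|^{2n}$ for complex $w$. For orthonormal $u,z$, the trigonometric polynomial $F(u\cos\vartheta+z\sin\vartheta)$ is therefore bounded by $(\cosh2y)^n\le e^{2ny^2}$ when $\operatorname{Im}\vartheta=y$. Its $j$-th Fourier coefficient is at most $e^{-j^2/8n}$ in modulus.

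Expand $F=\sum_lF_l$ in spherical harmonics, with $l\le2n$ even. The value $F_l(u)$ is the integral of $F$ against a zonal harmonic bounded by $(2n+1)^{k-1}$. After averaging over $z$, the frequencies $|j|<l$ form a polynomial in $\cos\vartheta$ of degree less than $l$ and contribute nothing. Hence

$$\|F_l\|\le2(2n+1)^ke^{-l^2/8n}.$$

We can thus choose an even $d\ge12\sqrt n$ with

$$d^2\le Cn\big(k\log2n+\log(1/\delta)\big),\qquad\sum_{l>d}e^{l^2/16n}\|F_l\|\le\delta/4.\tag{20}$$

On the sphere write $1+\delta-F=P+Q$, where

$$P=1+\frac\delta2-\sum_{l\le d}F_l,\qquad Q=\frac\delta2-\sum_{l>d}F_l.$$

Both functions are even in every coordinate.

Let $m=8kn$. By the Funk–Hecke formula, $Q(u)$ is a positive multiple of

$$\int(v^Tu)^{2m}\Big(\frac\delta2-\sum_{l>d}\kappa_lF_l(v)\Big)d\sigma(v),\qquad\kappa_l=\prod_{0\le i<l/2}\frac{m+k/2+i}{m-i}.$$

Here $\kappa_l\le e^{l(k+l)/2m}\le e^{l^2/16n}$, so the density is positive by (20). Thus $Q$ agrees with a form of degree $m$ in $x=u^2$ with positive coefficients.

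The function $P$ is the restriction of a form of degree $d$, and $\delta/4\le P\le2$. We verify (12) for it with $\nu=4\sqrt n$. If $w=u+tz$ and $|t|\le1/\nu$, then

$$|w^Tw|\ge|\operatorname{Re}w|^2-|\operatorname{Im}w|^2\ge\tfrac12,$$

and so $|F(w)/(w^Tw)^n|\le(1+4|t|^2)^n\le e^{1/4}$. By (10), each omitted harmonic contributes at most $e^{3l|t|}\|F_l\|\le e^{l^2/16n}\|F_l\|$. Together with (20) this proves (12).

Apply Theorem 2 and the Remark to $P/2$, with $\varepsilon=\delta/8$, and let $q$ be the resulting multiplier. Homogenizing $Pq+Qq$, we see that $qE^{\max(m,d/2)}$ certifies $a=1+\delta$ in (1). By (20) its degree is bounded by the right side of (19). The last assertion follows by taking $\delta$ to be a large absolute multiple of $(kn/r)^2$. ∎

### Baum Welch, Degree Raising and the Best Multiplier—A Comparison

We return to $M_A$. At a vector $c$, the posterior probabilities of the components for observation $i$ are

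$$z^i_j=\frac{A_{ij}c_j}{(Ac)_i},\qquad j\in Z_k.$$

The Baum Welch update is the mean of the vectors $z^i$. Their covariance governs the best upper bound.

**Theorem 5:** Let $A$ be nonnegative, of rank $k$ and without zero rows. Let $c$ maximize $M_A$ on $S^k$. Suppose that its support $J$ has at least two elements and that $\sum_iA_{ij}/(Ac)_i<n$ for $j\notin J$. Then $r^2(\mu_r/\mu-1)$ converges to the first Dirichlet eigenvalue, on the face $D_J$, of

$$-\frac12\sum_{i\in Z_n}\big((z^i-c)^T\nabla\big)^2.$$

**Proof:** The Hessian of $\log M_A$ is negative definite, as observed by Micchelli and Olsen, cited above. So $c$ is the only maximum, and the hypothesis makes it nondegenerate. Stationarity gives $\sum_iz^i=nc$. Therefore

$$H_c/\mu=n(n-1)cc^T-\sum_{i\ne i'}z^i(z^{i'})^T=\sum_i(z^i-c)(z^i-c)^T.$$

There is only one cell, and Theorem 1 applies. ∎

For example, let $M=x_1x_2x_3$ and $N=r+3$. When $N$ is divisible by three, degree raising has relative error

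$$\frac{N^2}{(N-1)(N-2)}-1\sim\frac3r.$$

In Theorem 5 the operator is $-\frac12\Delta$ on an equilateral triangle, with first eigenfunction $\sum_i\sin2\pi t_i$. The best multiplier therefore has relative error asymptotic to $4\pi^2/(3r^2)$.

On $S^2$ the cells are intervals. If $F(s)=M(s,1-s)$ has nondegenerate maxima, and $s_j$ are the interior ones, Theorem 1 gives

$$\sqrt\Lambda=\pi\sum_js_j(1-s_j)\sqrt{|F''(s_j)|/2}.$$

Take $F(s)=1-\frac12T_l(2s-1)^2$, where $T_l$ is the Chebyshev polynomial. Then $\mu=1$ and

$$\sqrt\Lambda=\frac{\pi l}{2\sqrt2\,\sin(\pi/2l)}\ge\frac{l^2}{\sqrt2}.$$

Since $1/2\le F\le1$, the theorem of Reznick, cited above, shows that $F$ is represented by a form $M\succeq0$ of any degree $n\ge Cl^2$. For every large $n$ we thus obtain such a form with $\Lambda\ge n^2/C$. The factor $(n/r)^2$ in Theorem 4 is therefore optimal.

We have not shown that the limit in Theorem 1 exists when the maxima are degenerate. Nor have we determined the best dependence on $k$ in Theorem 4, or the best joint dependence on $k$ and $d$ in Theorem 2.
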